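# Limits to Measurement in Complex Factor Pricing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one can estimate the maximal Sharpe ratio, its ridge-regularized version, and the Stieltjes transform and log-determinant of the factor covariance matrix in high dimensions. Returns are i.i.d. Gaussian, with covariance eigenvalues in a known bounded interval that excludes zero when there is no ridge. Risk is minimax over shrinking weak neighborhoods of an arbitrary spectrum. Above a critical level of shrinkage, we find the exact efficiency constants. Below it, the optimal errors from $T$ observations are $T^{-\omega/2+o(1)}$ for the squared Sharpe ratio and $T^{-\omega+o(1)}$ for the spectral quantities, where $\omega\in(0,1)$ is a harmonic measure determined by the spectrum. The lower bounds come from a new finite-sample information inequality for rotation-invariant statistics.

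## 1 Introduction

This paper asks how much a training sample can reveal about the economy behind a large asset pricing model. Consider a stochastic discount factor (SDF) $M_{t+1}=1-\lambda'F_{t+1}$, where the $P$ factors have mean $\mu$ and covariance $\Sigma$ and are observed for $T$ periods. Didisheim, Ke, Kelly, and Malamud (2023) (DKKM henceforth) derive the out-of-sample behavior of ridge estimates of $\lambda$ when $P/T\to c$. Two population objects drive their theory:

$$A(z)=\mu'(zI+\Sigma)^{-1}\mu,\qquad m(-z)=P^{-1}\operatorname{tr}(zI+\Sigma)^{-1}.\tag{1}$$

Here $A(0)$ is the maximal squared Sharpe ratio, and $A(z)/(1+A(z))$ is the expected return of the infeasible ridge portfolio.

DKKM show that an SDF trained with penalty $z$ earns the infeasible return at a larger penalty $Z^*(z;c)$, which stays away from zero when $c>1$. Backtests therefore display $A$ only at large penalties. To know how much performance is lost to the limits to learning, one needs $A(0)$. DKKM also remark that $m$ cannot be recovered when complexity is high. We determine, for each spectrum, how well any method can measure these objects.

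### 1.1 Limits to Measurement

We assume i.i.d. Gaussian factors whose covariance eigenvalues $x_i$ lie in a known interval $[a,b]$, with $a+z>0$. Accuracy is minimax over small weak neighborhoods of a given spectrum. The answer depends on the *opaque region*

$$\Big\{u\in\mathbb C:\ \frac1T\sum_i\frac{x_i^2}{|x_i-u|^2}>1\Big\}.$$

Its boundary crosses the negative axis where the formula for DKKM's complexity risk diverges.

Our first result concerns points $-z$ strictly outside this region. There $A(z)$ is estimable at rate $T^{-1/2}$ and $(P/T)\,m(-z)$ at rate $T^{-1}$. We find the smallest possible constants.

Our second result concerns points inside. Start a planar Brownian motion at $-z$, and let $\omega$ be the probability that it leaves the region before touching $[a,b]$. The two optimal rates become $T^{-\omega/2}$ and $T^{-\omega}$, up to factors $T^{o(1)}$.

In particular, when $a>0$ and $c>1$, the maximal Sharpe ratio is measurable at a polynomial rate near every spectrum, and at the root-$T$ rate near none.

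### 1.2 An Information Inequality

Lower bounds at a general spectrum are difficult because averaging over unknown eigenvectors gives a likelihood with no usable formula. We avoid the likelihood. The mean of a rotation-invariant statistic has one first derivative for each principal component. We show that the variance of the statistic controls all divided differences of these derivatives. This forces the derivatives to be, up to negligible error, values of a function that is holomorphic on the opaque region. A target with a singularity in that region can then be estimated only with bias.

### 1.3 Literature

The closest paper is Lu (2026). It finds the minimax exponent for a linear functional of regression coefficients with proportionally more regressors than observations, and identifies that exponent through a harmonic measure. The exponent is a worst case that depends only on the dimension ratio and a bound on the condition number. We obtain exponents at each spectrum, cover functionals of the spectrum itself, and find constants in the regular regime. The local exponent can stay fixed while the worst-case one tends to zero (Section 3.3). Harmonic functions also govern the deterministic extrapolation of ridge curves in *How Much Is Left to Learn?* (arXiv:2612.50236).

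Our estimators follow the polynomial method of Kong and Valiant (2017, 2018), with a sharper variance analysis. Chen, Liu, and Mukherjee (2024) give root-$T$ estimators of related functionals when the covariance is known or the sample covariance is invertible. Mestre (2008) and Deitmar (2025) estimate spectral functionals by inverting the Marčenko–Pastur equation. Cai, Liang, and Zhou (2015) obtain optimal rates for the log-determinant when $P\le T$. In finance, Chen, Kelly, and Malamud (2025) give one-sided bounds on true predictability.

Regions like ours appear in Silverstein and Choi (1995) and Biane (1997) as tools for describing limiting spectra. Our inequality is of the type introduced by Bhattacharyya (1946), and we use it in the manner of Hodges and Lehmann (1951). For low-rank perturbations of white noise, invariant likelihoods and their cycle expansions are studied by Onatski, Moreira, and Hallin (2013) and Banerjee and Ma (2018). We know of no earlier matching lower bounds at a general spectrum.

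Section 2 describes the environment, Section 3 states the main results, Section 4 presents the inequality, and Section 5 concludes. Proofs are in the appendices.

## 2 Environment

### 2.1 Factors and Targets

**Assumption 1.** *The factors $F_1,\dots,F_T\in\mathbb R^P$ are i.i.d. $N(\mu,\Sigma)$. The matrix $\Sigma$ is positive definite, with eigenvalues $x_1,\dots,x_P$ in a known interval $J=[a,b]$, where $0\le a<b<\infty$. The penalty $z\ge0$ is fixed, and $a+z>0$.*

The targets are $A=A(z)$ and

$$L_f=T^{-1}\operatorname{tr}f(\Sigma),\qquad f(x)=(x+z)^{-1}\ \text{ or }\ f(x)=\log(x+z).$$

Let $\mu_i$ be the mean of the $i$th principal component. We summarize risk and risk premia by the measures

$$W_\Sigma=\frac1T\sum_i x_i^2\,\delta_{x_i},\qquad \nu_{\mu,\Sigma}=\sum_i\mu_i^2\,\delta_{x_i}.$$

If $P/T\to c$ and the eigenvalue distribution tends to $H$, then $W_\Sigma\to cx^2H(dx)$. When $a=0$, the number of factors may be of much larger order than $T$.

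### 2.2 Local Minimax Risk

Fix any finite nonnegative measures $W,\nu$ on $J$. Let $\mathcal P_T(\epsilon)$ contain all economies satisfying Assumption 1, of any dimension, whose two measures are within $\epsilon$ of $W$ and $\nu$ in the bounded-Lipschitz metric. For a target $X$, set

$$R_T(X;\epsilon)=\inf_{\hat X}\ \sup_{\mathcal P_T(\epsilon)}E[(\hat X-X)^2],$$

where the infimum is over all estimators. We write $\operatorname{Lim}$ for a common limit, as $\epsilon\downarrow0$, of the $\liminf$ and the $\limsup$ as $T\to\infty$. These neighborhoods allow a small share of the eigenvalues to lie anywhere in $J$.

### 2.3 The Opaque Region

Define

$$\Theta_W(u)=\int\frac{dW(x)}{|x-u|^2},\qquad D_W=\{u\in\mathbb C:\Theta_W(u)>1\}.$$

Let $B_t$ be planar Brownian motion started at $-z$, and let $\tau_J$ be its hitting time of $J$. Put

$$\omega(W)=\Pr\big(B_t\notin D_W\text{ for some }t<\tau_J\big).\tag{2}$$

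To connect this to DKKM, let $a>0$ and $W=cx^2H$. Their implicit shrinkage solves $z=Z^*\big(1-c\int x(x+Z^*)^{-1}dH\big)$, and their complexity risk $G$ satisfies

$$1+G=\frac{dZ^*}{dz}=\frac1{1-\Theta_W(-Z^*)}.\tag{3}$$

Also $\Theta_W(0)=c$. For $c>1$ there is thus a unique *critical shrinkage* $Z_c$ with $\Theta_W(-Z_c)=1$. It satisfies $0<Z_c<Z^*(0;c)$, because $Z^*(0;c)$ solves $c\int x(x+Z)^{-1}dH=1$.

## 3 What a Training Sample Can Measure

### 3.1 Above the Critical Shrinkage

Write $f[x_1,\dots,x_m]$ for a divided difference, and set

$$\Theta=\Theta_W(-z),\qquad S=\int\frac{x\,d\nu(x)}{(x+z)^2}.$$

**Theorem 1 (Efficiency Bounds).** *Under Assumption 1, if $\Theta<1$, then*

$$\operatorname{Lim}\,T R_T(A;\epsilon)=\frac{2(1+S)^2}{1-\Theta}-2,\tag{4}$$

$$\operatorname{Lim}\,T^2R_T(L_f;\epsilon)=\sum_{m\ge1}\frac2m\int f'[x_1,\dots,x_m]^2\,dW^{\otimes m}.\tag{5}$$

For the log-determinant, the series equals $-2\log(1-\Theta)$. For the Stieltjes transform, it equals $2\Theta_4/(1-\Theta)+2\Theta_3^2/(1-\Theta)^2$, where $\Theta_j=\int(x+z)^{-j}dW$.

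At a fixed penalty equal to $Z^*$, equation (3) turns the bounds for $A$ and the log-determinant into $2(1+S)^2(1+G)-2$ and $2\log(1+G)$. Complexity risk, which DKKM derive as a property of ridge, thus limits the precision of every estimator.

### 3.2 Below the Critical Shrinkage

**Theorem 2 (Limits to Measurement).** *Under Assumption 1, if $\Theta\ge1$, then*

$$\operatorname{Lim}\frac{\log R_T(A;\epsilon)}{\log T}=-\omega(W),\qquad \operatorname{Lim}\frac{\log R_T(L_f;\epsilon)}{\log T}=-2\omega(W).$$

*If $\Theta>1$, then $0<\omega(W)<1$.*

The statements about $A$ in both theorems remain true if the econometrician is told all eigenvalues of $\Sigma$, because our lower-bound constructions for $A$ hold them fixed. The difficulty lies in locating the risk premia among the principal components.

Theorem 2 also makes DKKM's remark about $m$ precise. Under Assumption 1, the Stieltjes transform can always be recovered, and the exponent deteriorates exactly when $z<Z_c$.

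The rates can be attained without knowing $W$.

**Corollary 3 (Adaptation).** *Fix $\gamma,C>0$. There are estimators, depending only on $(J,z,\gamma,C)$, such that*

$$|\hat A-A|\le T^{-\omega(W_\Sigma)/2+\gamma},\qquad|\hat L_f-L_f|\le T^{-\omega(W_\Sigma)+\gamma}$$

*with probability tending to one, uniformly over economies satisfying Assumption 1 and $\|\mu\|^2+T^{-1}\operatorname{tr}\Sigma^2\le C$.*

### 3.3 Approximate Factor Structures

Suppose that almost all eigenvalues equal an idiosyncratic level $a>0$, while a small share of stronger factors may lie anywhere below $b$. Let $c>1$ and $b\ge a(1+\sqrt c)$. Then $W=ca^2\delta_a$, the opaque region is a disc, and $J$ covers one of its radii. A square root maps the slit disc to a half-disc, which gives, at $z=0$,

$$\omega=\frac4\pi\arctan\big(c^{-1/4}\big).\tag{6}$$

For $c=10$, the value in DKKM's calibration, the maximal squared Sharpe ratio is measurable at a rate of about $T^{-0.33}$, whatever the fixed value of $b$.

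The worst case at the same $c$ is very different. Every $D_W$ lies in the disc $|u-b|<b\sqrt c$, which is the opaque region of $H=\delta_b$. The exponent of that disc tends to zero as $b/a\to\infty$.

## 4 Information in Rotation-Invariant Statistics

Call a bounded statistic $\phi$ *invariant* if $\phi(OF_1,\dots,OF_T)=\phi(F_1,\dots,F_T)$ for all orthogonal $O$. Its mean has the form

$$\Psi(\mu,\Sigma)=\psi(x_1,\dots,x_P;\mu_1^2,\dots,\mu_P^2).$$

At diagonal $\Sigma$, the function $\Psi$ is real-analytic and even in each $\mu_i$. Hence $\psi$ is analytic, including where some $\mu_i=0$. Define

$$g_i=\frac{\partial\psi}{\partial x_i},\qquad h_i=\frac{\partial\psi}{\partial(\mu_i^2)},\qquad g[i_1,\dots,i_m]=\sum_{l}\frac{g_{i_l}}{\prod_{q\ne l}(x_{i_l}-x_{i_q})},$$

and define $h[\cdots]$ in the same way.

Let $U=\{i:\mu_i=0\}$ be the *unpriced* components. Set $w_i=x_i^2/T$ for $i\in U$ and $w_i=\mu_i^2x_i$ otherwise. Let $T_m=(T+4(m+1)^2\sqrt T)^m$. A starred sum runs over tuples for which the eigenvalues in the divided difference are pairwise distinct.

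**Theorem 4 (Cycle and Path Inequalities).** *For Gaussian factors, any $P,T,\mu$, any positive definite $\Sigma$, and any bounded invariant $\phi$,*

$$\operatorname{Var}\phi\ \ge\ \sum_{m\ge1}\frac2{mT_m}\sum^*_{i_1,\dots,i_m\in U}g[i_1,\dots,i_m]^2\prod_{l=1}^mx_{i_l}^2,\tag{7}$$

$$\operatorname{Var}\phi\ \ge\ \frac4T\sum_{i\notin U}w_ih_i^2+\frac2T\sum_{i\in U}w_ih_i^2+\sum_{m\ge1}\frac2{T_m}\sum^*_{\substack{i_0,\,i_m\\ i_1,\dots,i_{m-1}\in U}}w_{i_0}w_{i_m}\,h[i_0,\dots,i_m]^2\prod_{l=1}^{m-1}x_{i_l}^2.\tag{8}$$

To see where the opaque region comes from, try $g_i=1/(x_i+z)$. For distinct eigenvalues and $\mu=0$, the $m$th term of (7) is approximately $(2/m)\Theta^m$. The series gives the efficiency bound when $\Theta<1$, and its terms grow geometrically when $\Theta>1$.

## 5 Conclusion

For Gaussian factors with bounded spectrum, one region of the complex plane determines how well the population benchmarks of a complex pricing model can be measured. Outside it, complexity risk sets the efficiency constants. Inside it, harmonic measure sets the exponents. The lower bounds apply to any larger model that contains the Gaussian one. We do not treat upper bounds for other distributions or unbounded spectra, and Theorem 2 leaves subpolynomial factors undetermined.

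## A Proof of Theorem 4

Throughout the appendices, $K$ denotes constants independent of $T$ and $P$, and we work in an eigenbasis of $\Sigma$. An orthogonal change of time coordinates turns the data into independent vectors $y_0=\sqrt T\bar F\sim N(\sqrt T\mu,\Sigma)$ and $y_1,\dots,y_{T-1}\sim N(0,\Sigma)$. Let $\zeta_{ti}$ be their standardized coordinates.

It suffices to treat distinct eigenvalues. The general case follows by perturbing them, dropping the unwanted nonnegative terms, and passing to the limit.

**Scores.** Consider a graph $\mathcal G$ on $\{1,\dots,P\}$ with edges and *legs*, where a leg is a single half-edge. Associate with its parts the operators

- $\sqrt{x_ix_j}\,\partial/\partial\Sigma_{ij}$ for an edge $ij$, moving both symmetric entries;
- $2x_i\,\partial/\partial\Sigma_{ii}$ for a loop at $i$;
- $\sqrt{x_i/T}\,\partial/\partial\mu_i$ for a leg at $i$.

The prefactors are frozen at the base point. Let $D_{\mathcal G}$ be the product of these operators.

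On the Gaussian density, $\partial/\partial\Sigma_{ij}$ acts as $\sum_t\partial_{y_{ti}}\partial_{y_{tj}}$, with a factor $1/2$ when $i=j$, and $\partial/\partial\mu_i$ acts as $-\sqrt T\partial_{y_{0i}}$. Therefore

$$D_{\mathcal G}\Psi=E[\phi H_{\mathcal G}],\qquad H_{\mathcal G}=\sum_{(t_e)}:\!\prod_{e=ij}\zeta_{t_ei}\zeta_{t_ej}\prod_{\text{legs at }i}\zeta_{0i}\!:\,.$$

The colons denote the Hermite (Wick) product, and each $t_e$ ranges over $0,\dots,T-1$.

For (7), use all cycles in $U$, including loops and double edges. For (8), use all simple paths with interior in $U$, adding a leg at each unpriced endpoint. In that family also include each priced vertex with one leg and each unpriced vertex with two legs.

**Gram matrix.** Scores with different degree sequences are orthogonal. Within either family, the degree sequence determines the number $m$ of edges and the number of legs.

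By Wick's formula, $E[H_{\mathcal G}H_{\mathcal G'}]$ is a sum over vertex-preserving bijections between the half-edges of the two graphs. Each bijection links the edges into chains. A closed chain contributes a factor $T$. A chain ending in legs contributes $1$, since its time index must be zero.

The bijection transports $\mathcal G'$ to a matching with $m$ pairs on the at most $2m+2$ half-edges of $\mathcal G$. This matching determines $\mathcal G'$ and the bijection. The only exceptions are the loop, the double edge and the double leg, where two bijections give each matching.

At most $\binom mj(2m+2)^{2j}$ matchings retain exactly $m-j$ edges of $\mathcal G$. Each has at most $m-j+j/2$ closed chains, because any closed chain other than a retained edge uses at least two edges of $\mathcal G$. The row sums of the Gram matrix are thus at most

$$\sum_j\binom mjT^{m-j}\big((2m+2)^2\sqrt T\big)^j=T_m,$$

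or $2T_m$ in the exceptional cases. All scores are centered, so Bessel's inequality gives

$$\operatorname{Var}\phi\ge\sum_{\mathcal G}(D_{\mathcal G}\Psi)^2/T_{m(\mathcal G)},\tag{9}$$

with the exceptional terms halved.

**Cycles.** Put off-diagonal entries $s_1,\dots,s_m$ on a cycle of length $m\ge3$ in $U$, and calculate modulo $s_1^2,\dots,s_m^2$. The characteristic polynomial of this block is $\prod_l(u-x_{i_l})-2s_1\cdots s_m$. Hence $x_{i_l}$ moves by

$$\frac{2s_1\cdots s_m}{\prod_{q\neq l}(x_{i_l}-x_{i_q})}.$$

The block has zero mean, so the squared means do not change. The chain rule gives

$$D_{\mathcal G}\Psi=2g[i_1,\dots,i_m]\prod_lx_{i_l}.$$

The same formula holds for $m=1$ by definition and for $m=2$ by second-order eigenvalue perturbation. A cycle corresponds to $2m$ ordered tuples if $m\ge3$, and to $m$ tuples if $m\le2$. Thus (9) gives (7).

**Paths.** Put entries $s_1,\dots,s_m$ on a path with unpriced interior. Modulo squares, the eigenvalues do not move, and the Neumann series gives

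$$\mu'(uI-\Sigma(s))^{-1}\mu=\sum_i\frac{\mu_i^2}{u-x_i}+\frac{2\mu_{i_0}\mu_{i_m}s_1\cdots s_m}{\prod_{l=0}^m(u-x_{i_l})}.$$

The residues are the new squared means. Consequently

$$\partial_{s_1}\cdots\partial_{s_m}\Psi=2\mu_{i_0}\mu_{i_m}h[i_0,\dots,i_m].$$

This holds for all values of the endpoint means, so we may differentiate it at zero in the mean of each unpriced endpoint. In every case,

$$(D_{\mathcal G}\Psi)^2=4w_{i_0}w_{i_m}h[i_0,\dots,i_m]^2\prod_{l=1}^{m-1}x_{i_l}^2.$$

Each path corresponds to two tuples. For a single vertex, $(D_{\mathcal G}\Psi)^2=4w_ih_i^2/T$, and this term is halved in (9) when $i\in U$. This proves (8). ∎

## B Geometry of the Opaque Region

Call $W$ *regular* if $J\subset D_W$.

**Lemma 1.**

*(i) The map $W\mapsto\omega(W)$ is weakly continuous. If $\Theta_W(-z)>1$, then $0<\omega(W)<1$.*

*(ii) If $W$ is regular, there is a conformal map $\Phi$ from $D_W\setminus J$ onto an annulus $\{1<|w|<\varrho\}$, with $J$ corresponding to the inner circle. The curves $\Gamma_s=\{|\Phi|=\varrho^s\}$, $0<s<1$, surround $J$, and $\Theta_W\to1$ uniformly on $\Gamma_s$ as $s\uparrow1$. If $-z\in D_W$, we can take $\Phi(-z)=\varrho^{\omega(W)}$, and then $\Phi(\bar u)=\overline{\Phi(u)}$.*

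**Proof.** The function $\Theta_W(u)$ is jointly lower semicontinuous in $(W,u)$, and jointly continuous for $u\notin J$. For $W\ne0$, it decreases strictly in $|\operatorname{Im}u|$ and along the real axis away from $J$. Its gradient does not vanish off $J$.

(i) Almost every Brownian path has one of two properties:

- $\Theta_W(B_t)<1$ for some $t<\tau_J$;
- $\Theta_W(B_t)>1$ for all $t\le\tau_J$.

Indeed, a path that reaches the smooth level set $\{\Theta_W=1\}\setminus J$ immediately enters $\{\Theta_W<1\}$. The only other possibility is that the path first leaves $D_W$ at time $\tau_J$. Let $x_*$ be the leftmost point of $J\setminus D_W$. The vertical line through $x_*$ misses $D_W$, so such a path must end at $x_*$. This has probability zero.

For a fixed path, each property persists under small weak perturbations of $W$. The first persists by continuity, and the second by lower semicontinuity and compactness of the path. Dominated convergence proves that $\omega$ is continuous.

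If $\Theta_W(-z)>1$, then $D_W$ is bounded and contains a neighborhood of $[-z,a]$. Both outcomes therefore have positive probability.

(ii) The bounded open set $D_W$ meets the real axis in an interval, and it contains the vertical segment from each of its points to that axis. So it is simply connected, and $D_W\setminus J$ is conformally an annulus. The curves $\Gamma_s$ approach $\partial D_W$, where $\Theta_W=1$. The exit probability is the harmonic function $\log|\Phi|/\log\varrho$. Symmetry follows because $\Phi$ is unique up to rotation. ∎

We also use the Bernstein–Walsh theorem (Ransford, 1995, Section 6.3) in the following form. Let $E$ be a segment or the closed region bounded by a Jordan curve, and let $V\supset E$ be open. There are $K$ and $\theta<1$ such that each bounded holomorphic function $F$ on $V$ is within $K\theta^d\sup_V|F|$ on $E$ of a polynomial of degree $d$. In our applications, conjugation symmetry lets us take the polynomial real.

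## C Estimators and Upper Bounds

Let $(n)_j=n(n-1)\cdots(n-j+1)$. For a real polynomial $p(x)=\sum_jp_jx^j$ of degree less than $T-1$, define

$$\hat p=\sum_j\frac{p_j}{(T-1)_j}\sum_{t_1,\dots,t_j\ge1\text{ distinct}}(y_{t_1}y_{t_1}')\cdots(y_{t_j}y_{t_j}').$$

This is unbiased for $p(\Sigma)$ and independent of $\bar F$. Our estimators are

$$\hat A=\bar F'\hat p\,\bar F-T^{-1}\operatorname{tr}\widehat{xp},\qquad\hat L=T^{-1}\operatorname{tr}\hat p.$$

Their means are $\mu'p(\Sigma)\mu$ and $T^{-1}\operatorname{tr}p(\Sigma)$.

### C.1 Variance

**Lemma 2.** *Let $\Gamma$ be a fixed smooth Jordan curve around $J$ on which $\Theta_{W_\Sigma}\le\rho_0<1$. Let $\deg p=O(\log T)$ and $\|p\|=\sup_\Gamma|p|$. Let $B=I$ or $B=vv'$ be nonrandom, and put $\tilde B=\Sigma^{1/2}B\Sigma^{1/2}$.*

*Then $\operatorname{tr}B(\hat p-p(\Sigma))=\sum_{m\ge1}Y_m$, with centered uncorrelated terms. For some $\rho<1$ and all large $T$,*

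$$EY_m^2\le K\rho^m\|p\|^2\|\tilde B\|_F^2/T.\tag{10}$$

*For fixed $m$, up to an error $O(\|p\|^2\|\tilde B\|_F^2/T^2)$,*

$$EY_m^2=\begin{cases}\dfrac2{T^m}\displaystyle\sum_{i_0,\dots,i_m}v_{i_0}^2x_{i_0}\,v_{i_m}^2x_{i_m}\,p[x_{i_0},\dots,x_{i_m}]^2\prod_{l=1}^{m-1}x_{i_l}^2,&B=vv',\\[3ex]\dfrac2{mT^m}\displaystyle\sum_{i_1,\dots,i_m}p'[x_{i_1},\dots,x_{i_m}]^2\prod_{l=1}^mx_{i_l}^2,&B=I.\end{cases}\tag{11}$$

**Proof.** The hypothesis implies $\operatorname{tr}\Sigma^2\le KT$. Write $y_ty_t'=\Sigma+\Sigma^{1/2}e_t\Sigma^{1/2}$, where $e_t=\zeta_t\zeta_t'-I$, and collect the terms with $m$ noise matrices. Divided differences of monomials are complete homogeneous polynomials, so

$$Y_m=\frac1{(T-1)_m}\sum_{\mathbf t\text{ distinct}}\ \sum_{\mathbf i=(i_0,\dots,i_m)}\alpha(\mathbf i)\prod_{l=1}^m(e_{t_l})_{i_{l-1}i_l},$$

$$\alpha(\mathbf i)=\tilde B_{i_mi_0}\,p[x_{i_0},\dots,x_{i_m}]\prod_{l=1}^{m-1}x_{i_l}.$$

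Different $m$ give uncorrelated terms. Since $E[e_{ij}e_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$,

$$EY_m^2=\frac1{(T-1)_m}\sum_{\mathbf i}\sum_{\mathbf j\sim\mathbf i}\alpha(\mathbf i)\alpha(\mathbf j).\tag{12}$$

The inner sum runs, with multiplicity, over all ways of ordering and orienting the edges of the walk $\mathbf i$ into a walk $\mathbf j$.

Suppose that vertex $q$ occurs $n_q$ times in $\mathbf i$. There are at most $2m$ choices for the first oriented edge of $\mathbf j$. On its $r$th passage through $q$, the walk $\mathbf j$ has at most $2n_q-2r+1$ ways to continue. So the inner sum has at most $2m\prod_q(2n_q-1)!!$ terms. By symmetry and $2|\alpha\alpha'|\le\alpha^2+\alpha'^2$,

$$EY_m^2\le\frac{2m}{(T-1)_m}\sum_{\mathbf i}\alpha(\mathbf i)^2\prod_q(2n_q-1)!!.$$

The contour formula for divided differences and Cauchy–Schwarz give

$$p[x_{i_0},\dots,x_{i_m}]^2\le K\|p\|^2\oint_\Gamma\prod_{l=1}^{m-1}|u-x_{i_l}|^{-2}\,|du|.$$

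Fix $u$ and the two endpoints, and sum over the interior indices one at a time. The product of double factorials starts at no more than $3$. An index already used $r$ times multiplies it by $2r+1$. Each summation therefore contributes at most $T\rho_0+Km$. Since $m=O(\log T)$, this proves (10).

Now fix $m$. If an interior index repeats another index, one of these summations contributes $O(1)$ in place of $O(T)$. Such walks are closed under $\sim$ and are absorbed in the error. The remaining walks are simple paths and cycles.

Let $B=vv'$. A walk and its reversal contribute $2\alpha(\mathbf i)^2$. A cycle can also be started at a different vertex, but these terms contribute at most

$$K\|p\|^2(v'\Sigma v)^2(\operatorname{tr}\Sigma^2)^{m-2}/T^m,$$

which is absorbed in the error.

Let $B=I$. Only cycles occur, each with $2m$ traversals. Apply the identity $\sum_lp[x_1,\dots,x_m,x_l]=p'[x_1,\dots,x_m]$ to both sums in (12).

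In both cases, restoring the tuples with repeated indices costs the same order of error. This proves (11). ∎

On $\mathcal P_T(\epsilon)$, the variable $\bar F'\Sigma\bar F$ has a bounded second moment, and

$$\operatorname{Var}\big(\bar F'p(\Sigma)\bar F\big)=\frac4T\mu'\Sigma p(\Sigma)^2\mu+\frac2{T^2}\operatorname{tr}\big(\Sigma^2p(\Sigma)^2\big).\tag{13}$$

Conditioning on $\bar F$ and using (10), we obtain

$$\operatorname{Var}\hat A\le K\|p\|^2/T,\qquad\operatorname{Var}\hat L\le K\|p\|^2/T^2.\tag{14}$$

### C.2 Choice of Polynomial

For small $\eta>0$, the measure $W^+=(1+\eta)W+\eta\,\mathrm{Leb}_J$ is regular. Take $\Phi$, $\varrho$ and $\Gamma_s$ from Lemma 1 for $W^+$. Choose $\Gamma=\Gamma_s$ with $s$ so close to $1$ that $\Theta_{W^+}<1+\eta$ on $\Gamma$. Then $\Theta_W<1$ on $\Gamma$, and Lemma 2 applies throughout $\mathcal P_T(\epsilon)$ for small $\epsilon$.

Take $f(x)=(x+z)^{-1}$ when the target is $A$. Suppose that $|p-f|\le\Delta$ on a fixed complex neighborhood of $J$. Add a linear function of size $O(\Delta)$ to $p$ so that $p-f$ and its derivative vanish at $a$. Cauchy's estimates then give $|p-f|\le K\Delta x^2$ on $J$. Both biases are thus $O(\Delta)$, regardless of $P$.

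**Upper bound in Theorem 1.** For small $\eta$, the set $D_{W^+}$ misses $(-\infty,-z]$, so $f$ is holomorphic on it. Choose $p$ of degree $O(\log T)$ within $T^{-2}$ of $f$ on and inside $\Gamma$. The biases are negligible. So is the fluctuation of the trace correction in $\hat A$, by (14).

Consider any sequence of economies in $\mathcal P_T(\epsilon)$ whose two measures converge, and compute $S$ and $\Theta$ at the limit. Then $\bar F'\Sigma(zI+\Sigma)^{-2}\bar F\to S+\Theta$ in $L^2$. By (11), (13) and the domination (10),

$$T\operatorname{Var}\hat A\to4S+2\Theta+2(S+\Theta)^2\sum_{m\ge1}\Theta^{m-1}=\frac{2(1+S)^2}{1-\Theta}-2.\tag{15}$$

Likewise $T^2\operatorname{Var}\hat L$ tends to the series (5). The closed $\epsilon$-ball of measures is compact, and both limits are continuous on it. Letting $\epsilon\downarrow0$ finishes the proof. ∎

**Upper bound in Theorem 2.** Now $-z\in D_{W^+}$. Put $\omega^+=\omega(W^+)$, and choose $0<s_0<\min(s,\omega^+)$ and $\max(s,\omega^+)<s_1<1$. Following Carleman's device for analytic continuation, define, inside $\Gamma_{s_1}$,

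$$f_n(u)=\frac1{2\pi i}\oint_{\Gamma_{s_1}}\frac{1-(\Phi(v)/\Phi(-z))^n}{v+z}\,\frac{dv}{v-u}.$$

On compact subsets, $|f_n|\le K\varrho^{(1-\omega^+)n}$. The integrand has no pole at $-z$, so for $u$ near $J$ we can move the contour to $\Gamma_{s_0}$. This gives

$$|f_n(u)-(u+z)^{-1}|\le K\varrho^{-(\omega^+-s_0)n}.$$

By Bernstein–Walsh, a polynomial of degree $O(n)$ is within $\varrho^{-n}$ of $f_n$ on and inside $\Gamma$. For the logarithm, take its antiderivative. In either case,

$$\Delta\le K\varrho^{-(\omega^+-s_0)n},\qquad\|p\|\le K\varrho^{(1-\omega^+)n}.$$

Take $\varrho^n\asymp\sqrt T$ for $A$ and $\varrho^n\asymp T$ for $L_f$. By (14), the mean squared errors are $O(T^{-(\omega^+-s_0)})$ and $O(T^{-2(\omega^+-s_0)})$. Let $s_0,\eta\downarrow0$ and use Lemma 1(i). ∎

**Proof of Corollary 3.** The measures on $J$ of mass at most $C$ form a compact set. The bounds above use $\nu$ only through its mass. Since $\omega$ is continuous, we can cover the compact set by finitely many open sets, on each of which one estimator has root mean squared error within the claimed bound with $\gamma/2$ in place of $\gamma$.

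Apply (14) with $\Gamma$ a large circle. It shows that $T^{-1}\operatorname{tr}\widehat{x^{j+2}}$ is uniformly consistent for the $j$th moment of $W_\Sigma$. By compactness, finitely many moments locate $W_\Sigma$ to within a Lebesgue number of the cover. So we can select a member of the cover that contains $W_\Sigma$ with probability tending to one. Markov's inequality and a finite union bound finish the proof. ∎

## D Lower Bound in Theorem 1

Choose measures $W_q,\nu_q$ that put positive masses on the same $q$ interior points $\xi_1,\dots,\xi_q$ of $J$. Choose them to converge weakly to $W,\nu$, with largest mass tending to zero. Fix $q$ so large that they are within $\epsilon/2$ of $W,\nu$.

At each $\xi_j$, place one priced component with squared mean $\nu_q\{\xi_j\}$, and $n_j=\lfloor TW_q\{\xi_j\}/\xi_j^2\rfloor$ unpriced components. We vary a parameter $\vartheta\in\mathbb R^q$ over a small closed ball around its base value $\vartheta^0$:

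- for the target $A$, it lists the $q$ squared means;
- for $L_f$, it lists the common eigenvalues of the $q$ unpriced groups.

For large $T$, these economies and all their rotations lie in $\mathcal P_T(\epsilon)$.

Given an estimator, clip it to the range of the target on this family and average it over rotations. This yields a bounded invariant $\phi$ with no larger maximal risk on the family. We need only consider subsequences along which that risk tends to zero. The bias $b_T(\vartheta)$ then tends to zero uniformly.

Let $\lambda_T=\sup|b_T|^{1/2}+1/T$, and let $\vartheta_T$ minimize $b_T(\vartheta)+\lambda_T|\vartheta-\vartheta^0|^2$. Then $\vartheta_T\to\vartheta^0$. The minimizer is therefore interior, and $\nabla b_T(\vartheta_T)\to0$.

For $A$, it follows that $h_i\to(\xi_j+z)^{-1}$ for the priced component at $\xi_j$. The same holds for the unpriced components at $\xi_j$, because $\psi$ depends only on the total squared mean in an eigenspace. For $L_f$, symmetry makes $g_i$ constant within each unpriced group, so $Tg_i\to f'(\xi_j)$.

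Apply (8) and (7) at $\vartheta_T$, keeping the terms with $m\le m_0$, and let $T\to\infty$. The terms become integrals, over tuples of distinct points, against $W_q$. At the endpoints of a path the measure is $x\,d\nu_q+dW_q$.

Now let $q\to\infty$. The excluded diagonals have vanishing mass, and the integrands are bounded and continuous. Finally let $m_0\to\infty$. The resulting lower bounds are the series in (15) and (5). ∎

## E From Divided Differences to Analytic Continuation

Let $k=\lceil\log^2T\rceil$. Given distinct $x_1,\dots,x_P\in J$, an index set $U$ and any vector $g\in\mathbb R^P$, define for $j\ne l$

$$N(j,l)^2=\sum_{m=0}^{k+1}T^{-m}\sum^*_{i_1,\dots,i_m\in U}g[j,l,i_1,\dots,i_m]^2\prod_{q=1}^mx_{i_q}^2.$$

**Lemma 3.** *Let $\Omega\supset J$ be open, with compact closure in $D_{W'}$. There are a constant $K$ and a weak neighborhood of $W'$ such that the following holds for large $T$, whenever $T^{-1}\sum_{i\in U}x_i^2\delta_{x_i}$ lies in that neighborhood. For all $j\ne j'$ and all $\beta\in\mathbb R^P$ with $\sum_l\beta_l=0$,*

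$$\Big|\sum_l\beta_lg_l\Big|\le K\,N(j,j')\,C(\beta)+T^{-10}\|\beta\|_1\bar N,\qquad C(\beta)=\sup_{u\notin\Omega}\Big|\sum_l\frac{\beta_l}{x_l-u}\Big|.$$

*Here $\bar N$ is the maximum of $N(j,l)$ over $l\in(\operatorname{supp}\beta\cup\{j'\})\setminus\{j\}$.*

**Proof.** We interpolate $g$ at random eigenvalues, using a different sampling law in each part of $\Omega$, and then glue the interpolants.

Put $\pi_0(u)=(u-x_j)(u-x_{j'})$ and $\tilde g_l=g[j,j',l]$. Then

$$g_l=g_j+g[j,j'](x_l-x_j)+\pi_0(x_l)\tilde g_l,$$

where the last term is read as zero for $l=j,j'$. The constant contributes nothing to $\sum_l\beta_lg_l$. The linear term contributes at most $KN(j,j')C(\beta)$, because $|g[j,j']|\le N(j,j')$ and Cauchy's formula on a large circle gives $|\sum_l\beta_lx_l|\le KC(\beta)$. It remains to bound $\sum_l\beta_l\pi_0(x_l)\tilde g_l$.

*Sampling.* For each $v\in\bar\Omega$, monotone convergence gives an $\varepsilon>0$ with $\int(|x-v|+\varepsilon)^{-2}dW'>1$. Cover $\bar\Omega$ by finitely many such open discs $\mathcal B_r$, with centers $v_r$ and radii $\varepsilon_r$. Put $d_r(i)=|x_i-v_r|+\varepsilon_r$. Then $|u-x_i|\le d_r(i)$ on $\mathcal B_r$, and $d_r(i)$ is bounded away from zero.

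There are $\rho<1$ and a neighborhood of $W'$ on which $T^{-1}\sum_{i\in U}x_i^2/d_r(i)^2\ge\rho^{-2}$ for all $r$. Let $\pi_r$, $r\ge1$, be the probability law on $U$ proportional to $x_i^2/d_r(i)^2$. It satisfies

$$\pi_r(i)\,d_r(i)^2\le\rho^2x_i^2/T.$$

Let $i_1,\dots,i_m$, with $m\le k+1$, be independent with laws $\pi_{r_1},\dots,\pi_{r_m}$. Cauchy–Schwarz gives

$$E\Big[\mathbf 1\{j,l,i_1,\dots,i_m\text{ distinct}\}\,\big|g[j,l,i_1,\dots,i_m]\big|\prod_qd_{r_q}(i_q)\Big]\le\rho^mN(j,l).\tag{16}$$

Draw $k$ nodes from each $\pi_r$, all independently. With probability $1-O(k^2/T)$, they are distinct and differ from $j,j'$. All expectations below are restricted to this event. Let $p_r$ be the polynomial of degree less than $k$ that interpolates $\tilde g$ at the nodes of disc $r$.

*Size.* Newton's formula reads

$$p_r(u)=\sum_{m=1}^kg[j,j',i_1,\dots,i_m]\prod_{q<m}(u-x_{i_q}).$$

By (16),

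$$E\sup_{\mathcal B_r}|p_r|\le KN(j,j').\tag{17}$$

*Agreement.* Pass from $p_r$ to $p_{r'}$ by replacing one node at a time. Replacing $i$ by $i'$, while keeping a set $\mathcal S$ of $k-1$ nodes, changes the interpolant by

$$(x_{i'}-x_i)\,g[j,j',\mathcal S,i,i']\prod_{q\in\mathcal S}(u-x_q).$$

Again by (16),

$$E\sup_{\mathcal B_r\cap\mathcal B_{r'}}|p_r-p_{r'}|\le Kk\rho^kN(j,j').\tag{18}$$

*Fit.* Let $\beta_l\ne0$ and $x_l\in\mathcal B_r$. The error $\pi_0(x_l)(\tilde g_l-p_r(x_l))$ vanishes if $l$ is $j$, $j'$ or a node of $p_r$. Otherwise it equals

$$(x_l-x_j)\big(g[j,l,i_1,\dots,i_k]-g[j,j',i_1,\dots,i_k]\big)\prod_{q=1}^k(x_l-x_{i_q}).$$

By (16), its expected modulus is at most $K\rho^k\bar N$.

*Gluing.* Take smooth $\chi_r\ge0$, compactly supported in $\mathcal B_r$, with $\sum_r\chi_r=1$ on $\Omega$. Set $Q=\pi_0\sum_r\chi_rp_r$. By the fit estimate, replacing $\pi_0(x_l)\tilde g_l$ with $Q(x_l)$ in our sum costs at most $K\rho^k\|\beta\|_1\bar N$ in expectation. The Cauchy–Pompeiu formula gives

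$$\sum_l\beta_lQ(x_l)=\frac1\pi\int_{\mathbb C}\bar\partial Q(u)\sum_l\frac{\beta_l}{x_l-u}\,d^2u.$$

By (17), the integral outside $\Omega$ has expected modulus at most $KN(j,j')C(\beta)$.

On $\Omega\cap\mathcal B_{r'}$ we have $\bar\partial Q=\pi_0\sum_r(\bar\partial\chi_r)(p_r-p_{r'})$. By (18) and the local integrability of $|x_l-u|^{-1}$, the integral over $\Omega$ has expected modulus at most $Kk\rho^k\|\beta\|_1\bar N$.

The sum being bounded is nonrandom, the event has probability at least $1/2$, and $k\rho^k=o(T^{-10})$. The lemma follows. ∎

## F Lower Bound in Theorem 2

### F.1 The Base Economy

Fix $\epsilon,\gamma>0$, and let $\sigma$ be the arcsine law on $J$. Choose a finitely supported measure $W''$ on $(a,b)$ and $\eta>0$ so that $W'=W''+\eta x^2\sigma$ is within $\epsilon/2$ of $W$ and

$$\Theta_{W'}(-z)>1,\qquad\omega':=\omega(W')\le\omega(W)+\gamma.$$

This is possible by Lemma 1(i). The measure $W'$ is regular. Indeed, $\Theta_{W'}$ is infinite at positive points of $J$, and if $a=0$ then $\Theta_{W'}(0)\ge\Theta_{W'}(-z)>1$.

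Take $\Phi$, $\varrho$ and $\Gamma_s$ for $W'$. Fix $\omega'<s<s'<1$, and let $\Omega$ be the interior of $\Gamma_{s'}$.

Let $\xi_1^0,\dots,\xi_k^0$ be the Chebyshev zeros in $J$. Their distances from each other and from the endpoints are at least $k^{-2}/K$. The base economy has

- $\lfloor TW''\{x\}/x^2\rfloor$ unpriced components at each atom $x$ of $W''$;
- a group of $r=\lfloor\eta T/k\rfloor$ unpriced components at each $\xi_j^0$;
- one priced component at each $\xi_j^0$. Its squared mean $\nu_j^0$ is $k^{-2}$ plus the $\nu$-mass of the points nearest to $\xi_j^0$.

Its measures converge to $(W',\nu)$, and the risk measure of its unpriced components also converges to $W'$.

### F.2 A Nearly Invisible Direction

For $F$ holomorphic near $J$, define

$$\ell(F)=\frac1{2\pi i}\oint\big(F(v)-F(b)\big)\Phi(v)^{-n}\,dv$$

on a tight contour around $J$. This functional is real when $F$ is real on $J$, and $\ell(1)=0$. Since $|\Phi|>1$, shrinking the contour onto $J$ gives $|\ell(F)|\le K\sup_J|F|$.

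Moving the contour out to $\Gamma_s$ gives, for large $n$,

$$\sup_{u\notin\Omega}\big|\ell\big((x-u)^{-1}\big)\big|\le K\varrho^{-sn},\qquad\big|\ell\big((x+z)^{-q}\big)\big|\ge\tfrac12\varrho^{-\omega'n}\quad(q=1,2).\tag{19}$$

For the second bound, the contour crosses the pole at $-z$. Its residue is $\Phi(-z)^{-n}$ or $(\Phi^{-n})'(-z)$, and this dominates the remaining $O(\varrho^{-sn})$.

We next discretize $\ell$. Suppose that $|\xi_j-\xi_j^0|\le k^{-4}$ for all $j$. The Lebesgue constant of the Chebyshev zeros is at most $k$. Markov's polynomial inequality, $\sup_J|p'|\le Kk^2\sup_J|p|$, then gives

$$\sup_J|p|\le2k\max_j|p(\xi_j)|$$

for $\deg p<k$ and large $T$.

Let $\beta_j(\xi)$ be $\ell$ applied to the $j$th Lagrange polynomial for the nodes $\xi$. These weights are smooth in $\xi$, sum to zero, and satisfy $|\beta_j|\le Kk$. By Bernstein–Walsh,

$$\sum_j\beta_j(\xi)F(\xi_j)=\ell(F)+O(T^{-10})\tag{20}$$

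uniformly over the functions in (19).

### F.3 Indistinguishable Economies

For each target we construct a path of economies indexed by $\tau\in[0,1]$. Along it, the measures converge uniformly to the same limits as in the base economy. We show that

$$\sup_{\phi,\tau}\Big|\frac d{d\tau}E_\tau\phi\Big|\to0,\tag{21}$$

where $\phi$ ranges over invariant statistics with values in $[0,1]$.

We apply Theorem 4 and Lemma 3 after an arbitrarily small perturbation that makes the eigenvalues distinct. The resulting bounds pass to the limit because $g$, $h$ and $C(\beta)$ are continuous in the eigenvalues. We also use that $T_m\le2T^m$ for $m\le k+3$ and large $T$.

**The target $A$.** Take $\varrho^{sn}\asymp\sqrt T$. Keep $\Sigma$ fixed, and give the priced components the squared means

$$\nu_j^0+\tau T^{-\gamma}\beta_j(\xi^0).$$

These are positive, and $w_j\ge k^{-5}$ for large $T$. By (8), the vector $h$ satisfies $N(j,l)\le k^5\sqrt T$ for all priced $j\ne l$. By (19) and (20), $C(\beta)\le KT^{-1/2}$. Lemma 3 gives

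$$\Big|\frac d{d\tau}E_\tau\phi\Big|=T^{-\gamma}\Big|\sum_j\beta_jh_j\Big|\le Kk^5T^{-\gamma}.$$

By (19) and (20), the values of $A$ at the two ends of the path differ by at least

$$\Delta_A=K^{-1}T^{-\gamma-\omega'/(2s)}.$$

**The target $L_f$.** Take $\varrho^{sn}\asymp T$. Move the $k$ unpriced groups according to

$$\dot\xi_j=T^{-\gamma}\beta_j(\xi),\qquad\xi(0)=\xi^0.$$

The speed is at most $KkT^{-\gamma}$, so the solution stays within $k^{-4}$ of $\xi^0$ on $[0,1]$.

Let $\mathcal I$ index the $rk\asymp T$ moving components. Their eigenvalues exceed $k^{-3}$, so (7) gives, for the vector $g$,

$$\sum_{j\ne l\in\mathcal I}N(j,l)^2\le k^{14}T^2.$$

Thus every pair in $\mathcal I$ has $N\le k^7T$, and some pair $(j,j')$ has $N(j,j')\le Kk^7$.

Give each moving component the weight $\beta_j(\xi)$ of its group. This weight vector sums to zero and has $\ell^1$ norm at most $KkT$. By (19) and (20), it has $C(\beta)\le Kr/T\le K$. Lemma 3 yields

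$$\Big|\frac d{d\tau}E_\tau\phi\Big|\le Kk^7T^{-\gamma}.$$

Meanwhile $dL_f/d\tau=(r/T)\,T^{-\gamma}\big(\ell(f')+O(T^{-10})\big)$. By (19), the values of $L_f$ at the two ends differ by at least

$$\Delta_L=(Kk)^{-1}T^{-\gamma-\omega'/s}.$$

**Conclusion.** Rotate each endpoint economy by a Haar-distributed orthogonal matrix. For large $T$, this gives two priors on $\mathcal P_T(\epsilon)$, and the target is constant under each.

The expectation of any test under either mixture equals the expectation of its rotation average under the unrotated economy. That average is invariant, so by (21) the total variation distance between the mixtures tends to zero. Le Cam's two-point bound gives

$$R_T(A;\epsilon)\ge(1-o(1))\,\Delta_A^2/8,\qquad R_T(L_f;\epsilon)\ge(1-o(1))\,\Delta_L^2/8.$$

Take logarithms and let $T\to\infty$. Then let $s\uparrow1$ and $\gamma\downarrow0$. Together with Appendix C and Lemma 1(i), this proves Theorem 2. ∎
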